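\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ba}{\bm{a}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{The Squares Cancel: A Short Proof of the\\ FasterRisk Rounding Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FasterRisk method builds risk scores by greedily rounding logistic
regression coefficients, and its main theorem bounds the loss that rounding
adds. The original proof computes the moments of a random rounding step and
carries the result through an induction on partial sums. We prove the same
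theorem without that computation. If the bound is viewed as a function of the
current coefficients and added to the algorithm's objective, the squared terms
cancel. The sum is then affine in each coordinate, so a greedy step cannot
increase it. The complete proof takes two paragraphs and uses nothing beyond
convexity and the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

\textit{Sequential rounding} converts the real coefficients of a model, one at
a time, into the integer points of a risk score. It is the last stage of
FasterRisk, the method of Liu, Zhong, Li, Seltzer, and Rudin \cite{liu}, where
each rounding decision minimizes a quadratic auxiliary loss $Q$. Their
Theorem~3.1 guarantees that the logistic loss on $n$ samples grows by at most
$\sqrt{nR}$, where $R$ is a weighted measure of how fractional the starting
coefficients are.

The obstacle to proving this is that $Q$ can go up or down as the algorithm
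runs, through interactions between the new rounding error and all earlier
ones. The proof in \cite{liu} removes these interactions by averaging over a
random rounding step with suitably chosen probabilities.

The proof presented here never writes the interactions down. We evaluate $R$
at the current coefficients and follow the sum $Q+R$, as in
Table~\ref{tab:example}. There are three observations: (1) $Q+R$ is affine in
each coordinate. (2) $R$ is indifferent between rounding up and rounding down,
so the greedy choice for $Q$ is also the greedy choice for $Q+R$. (3) An affine
function on a segment is smallest at an end. Thus $Q+R$ never increases, and
the final $Q$ is at most the initial $R$.

\begin{table}[ht]
\centering
\begin{tabular}{clccc}
\toprule
Iteration & Coefficients & $Q$ & $R$ & $Q+R$\\
\midrule
0 & $(0.2,\,0.3,\,0.4)$ & 0    & 0.61 & 0.61\\
1 & $(0,\,0.3,\,0.4)$   & 0.04 & 0.45 & 0.49\\
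2 & $(0,\,0.3,\,1)$     & 0.16 & 0.21 & 0.37\\
3 & $(0,\,0,\,1)$       & 0.01 & 0    & 0.01\\
\bottomrule
\end{tabular}
\caption{A run on the single sample $\bx_1=(1,1,1)$, in units of the weight
$l_1^2$ defined in Section~\ref{sec:method}. The auxiliary loss $Q$ rises and
falls, while $Q+R$ only falls.}
\label{tab:example}
\end{table}

\textbf{Contributions}: We give a self-contained proof of the FasterRisk
theorem, with the same algorithm, hypotheses, and constant, in which comparing
two coefficients replaces the probabilistic lemma and its induction
(Appendix~\ref{app:proof}). As a by-product, we obtain a bound for rounding
directly on the logistic loss (Appendix~\ref{app:direct}).

\section{Related Work}
\label{sec:related}

\textit{Rounding for scoring systems:} Chevaleyre et al.\ \cite{chevaleyre}
studied randomized and greedy rounding for the hinge loss (see
\cite[Appendix~B]{liu} for an objection to their greedy analysis). Ustun and
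Rudin \cite{ustun} introduced SequentialRounding, which is greedy on the
regularized logistic loss. The algorithm and theorem considered here are due to
Liu et al.\ \cite{liu}. The later GroupFasterRisk paper \cite{zhu} cites
\cite{liu} for the bound, and we know of no other published proof.

\textit{Averaging approaches:} The key lemma of \cite{liu} is an instance of
the method of conditional expectations \cite{raghavan}. Alon and Spencer
\cite[Chapter~2]{alon} use the same second-moment calculation to approximate a
point of a parallelepiped by a vertex. A condensed form of this argument is the
simplest earlier route that we know, so we include it as a baseline in
Section~\ref{sec:comparison}.

\textit{Multilinear approaches:} Our proof borrows two classical ideas from
0--1 optimization. One can change the diagonal of a quadratic by adding terms
$c_jt_j(1-t_j)$, which vanish on the vertices of the cube \cite{hammer}. One
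can also round a function that is affine in each variable, coordinate by
coordinate, without increasing it \cite{rosenberg,boros}; pipage rounding
\cite{ageev} rests on a similar endpoint principle. Neither idea is ours. What
we add is the observation that the FasterRisk algorithm already performs such
a rounding, and that its guarantee is exactly the diagonal correction.

\section{Methodology}
\label{sec:method}

Fix samples $(\bx_i,y_i)\in\mathbb{R}^p\times\{-1,1\}$ for $i=1,\dots,n$, and a
vector $\bw\in\mathbb{R}^p$ to be rounded. An intercept counts as one of the
$p$ coordinates. The logistic loss is the convex function
\[
L(\bv)=\sum_{i=1}^n\log\bigl(1+\exp(-y_i\bx_i^T\bv)\bigr).
\]

\subsection{Rounding with the Auxiliary Loss}

Following \cite{liu}, define
\[
u_j=w_j-\floor{w_j},\qquad
\gamma_{ij}=\begin{cases}\floor{w_j}&\text{if }y_ix_{ij}>0,\\
\ceil{w_j}&\text{otherwise,}\end{cases}\qquad
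l_i=\frac{1}{1+\exp(y_i\bx_i^T\bgamma_i)},
\]
and the auxiliary loss
\[
Q(\bv)=\sum_{i=1}^n\bigl(l_i\bx_i^T(\bv-\bw)\bigr)^2 .
\]
Algorithm~\ref{alg:round} is Algorithm~6 of \cite{liu} in this notation. The
original breaks ties by rounding up; we allow any rule.

\begin{algorithm}[ht]
\caption{AuxiliaryLossRounding \cite{liu}}
\label{alg:round}
\textbf{Input:} samples $(\bx_i,y_i)_{i=1}^n$ and coefficients
$\bw\in\mathbb{R}^p$.\\
\textbf{Output:} coefficients $\bw^+\in\mathbb{Z}^p$.
\begin{algorithmic}[1]
\State $\bv\leftarrow\bw$
\While{$\bv$ has a fractional coordinate}
\State List all vectors obtained by changing one fractional $v_j$ to
$\floor{w_j}$ or $\ceil{w_j}$.
\State Replace $\bv$ by a listed vector with the smallest $Q$.
\EndWhile
\State Return $\bw^+=\bv$.
\end{algorithmic}
\end{algorithm}

\subsection{Cancel the Squares}

The coefficient of $v_j^2$ in $Q$ is $c_j=\sum_i(l_ix_{ij})^2$. We want to
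cancel this term without disturbing the comparison between floor and ceiling.
So we add the parabola with leading coefficient $-c_j$ that vanishes at both,
namely $c_j(v_j-\floor{w_j})(\ceil{w_j}-v_j)$. Its height at the starting point
$w_j$ is $c_ju_j(1-u_j)$, and these heights are the terms of the bound below.
Appendix~\ref{app:proof} contains the full proof.

\begin{theorem}[Liu et al.\ \cite{liu}]
\label{thm:main}
For all samples and all $\bw\in\mathbb{R}^p$, the output of
Algorithm~\ref{alg:round} satisfies
\[
L(\bw^+)-L(\bw)\le
\sqrt{n\sum_{i=1}^n\sum_{j=1}^p(l_ix_{ij})^2u_j(1-u_j)} .
\]
\end{theorem}

\textbf{Note.} \textit{No proof can give a smaller constant.} Take $p=1$,
$w_1=1/2$, and $x_{i1}=\epsilon>0$, $y_i=-1$ for all $i$. The original tie rule
gives $w_1^+=1$. The two sides of the bound are
$n\log\frac{1+e^{\epsilon}}{1+e^{\epsilon/2}}$ and
$\frac{n\epsilon}{2(1+e^{-\epsilon})}$, and both are asymptotic to
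$n\epsilon/4$ as $\epsilon\to0$.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

We address two questions: (1) Which parts of the original proof become
unnecessary? (\S\ref{sec:original}) (2) Would condensing that proof achieve the
same? (\S\ref{sec:condensed})

\subsection{The Original Proof}
\label{sec:original}

Most of \cite[Appendix~C]{liu} is spent bounding $Q(\bw^+)$. Lemma~C.1 there
introduces a Bernoulli variable, expands a weighted sum of squares, computes
two moments, and compares a minimum with a mean. An induction on partial sums
then handles one fixed rounding order, and a permutation remark transfers the
result to the algorithm's order. \textbf{Our proof replaces all of these steps
by the cancellation $c_j-c_j=0$ and the endpoint property of affine functions.}
The order of rounding never enters, because $Q+R$ depends only on the current
point.

The passage from $Q$ to $L$ follows the outline of \cite{liu}, and our saving
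there is smaller. A gradient at the single point $\bw^+$ replaces Lipschitz
constants on intervals, and Cauchy--Schwarz does the job of Jensen's
inequality.

\subsection{The Condensed Averaging Proof}
\label{sec:condensed}

The original argument can be shortened with vector notation. Let $\bs$ be the
accumulated error vector, $\ba=(l_ix_{ij})_{i=1}^n$ the next column, and
$u=u_j$. One chooses the weights $1-u$ and $u$, verifies that
\[
(1-u)\|\bs-u\ba\|^2+u\|\bs+(1-u)\ba\|^2=\|\bs\|^2+u(1-u)\|\ba\|^2 ,
\]
bounds the greedy choice by this average, and sums over iterations. This still
requires expanding two squares, checking that the cross terms cancel, and
collecting the rest into $u(1-u)$. \textbf{Our proof has no weights to choose
and no such identity to verify.} The cross terms are affine in the coordinate
being rounded, so their values are irrelevant.

The two approaches are related. For $\bv$ in the rounding box, $Q(\bv)+R(\bv)$
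is the mean of $Q$ under independent unbiased rounding of $\bv$, and the
statement that a step does not increase it is equivalent to the inequality of
Lemma~C.1. Our proof needs neither fact. It obtains monotonicity from the
degree of a polynomial.

\section{Conclusion}

The FasterRisk guarantee holds because the auxiliary loss and the expression
that bounds it have opposite curvature along every coordinate. Their sum cannot
increase under greedy rounding. The same recipe applies whenever the curvature
of an objective along each coordinate is bounded above, as
Appendix~\ref{app:direct} illustrates.

\appendix

\section{Proof of the Upper Bound for Algorithm~\ref{alg:round}}
\label{app:proof}

\textbf{Theorem~\ref{thm:main}} (restated). \textit{The output of
Algorithm~\ref{alg:round} satisfies}
\[
L(\bw^+)-L(\bw)\le\sqrt{n\sum_{j=1}^pc_ju_j(1-u_j)},
\qquad\text{where } c_j=\sum_{i=1}^n(l_ix_{ij})^2 .
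\]

\begin{proof}
Let
\[
R(\bv)=\sum_{j=1}^pc_j\,(v_j-\floor{w_j})(\ceil{w_j}-v_j).
\]
The coefficient of $v_j^2$ is $c_j$ in $Q$ and $-c_j$ in $R$, so $Q+R$ is
affine in $v_j$ when the other coordinates are fixed. The iteration that rounds
coordinate $j$ starts on the segment $\floor{w_j}\le v_j\le\ceil{w_j}$ and
moves to an end with the smaller $Q$. Since $R$ has the same value at both
ends, this end also has the smaller $Q+R$, and hence minimizes the affine
function $Q+R$ over the whole segment. Thus no iteration increases $Q+R$. As
$Q(\bw)=0$ and $R(\bw^+)=0$,
\begin{equation}
\label{eq:key}
Q(\bw^+)\le R(\bw)=\sum_{j=1}^pc_ju_j(1-u_j).
\end{equation}

Next, $\nabla L(\bw^+)=-\sum_iq_iy_i\bx_i$ with
$q_i=1/(1+\exp(y_i\bx_i^T\bw^+))$. The definition of $\gamma_{ij}$ gives
$y_ix_{ij}w_j^+\ge y_ix_{ij}\gamma_{ij}$ for every $j$, so $0<q_i\le l_i$.
Therefore
\begin{align*}
L(\bw^+)-L(\bw)
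&\le\nabla L(\bw^+)^T(\bw^+-\bw)
 \tag*{\textit{\# $L$ is convex}}\\
&\le\sum_{i=1}^n\bigl|l_i\bx_i^T(\bw^+-\bw)\bigr|
 \tag*{\textit{\# $|q_iy_i|\le l_i$}}\\
&\le\sqrt{n\,Q(\bw^+)},
 \tag*{\textit{\# Cauchy--Schwarz}}
\end{align*}
and \eqref{eq:key} finishes the proof.
\end{proof}

\section{Additional Result: Rounding Directly on the Logistic Loss}
\label{app:direct}

This appendix is not needed for Theorem~\ref{thm:main}. SequentialRounding
\cite{ustun} makes its greedy choices according to the $\ell_0$-regularized
logistic loss. The first paragraph of our proof covers it once ``affine'' is
relaxed to ``concave.''

\begin{proposition}
Let $F(\bv)=L(\bv)+\sum_j\lambda_j\mathbf{1}[v_j\ne0]$ with all
$\lambda_j\ge0$. If Algorithm~\ref{alg:round} is run with $F$ in place of $Q$,
its output satisfies
\[
F(\bw^+)-F(\bw)\le\frac18\sum_{i=1}^n\sum_{j=1}^px_{ij}^2u_j(1-u_j).
\]
\end{proposition}

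\begin{proof}
Define $R$ as above, but with $c_j=\frac18\sum_ix_{ij}^2$. The second
derivative of $\log(1+e^{-t})$ is at most $1/4$, so
$\partial^2L/\partial v_j^2\le2c_j$ and $L+R$ is concave in $v_j$. The
indicator $\mathbf{1}[v_j\ne0]$ equals $1$ in the interior of the rounding
segment and is at most $1$ at its ends, so it is concave there too. Hence $F+R$
attains its minimum over the segment at an end. Since $R$ agrees at the two
ends, the algorithm moves to such a minimizer. Thus $F+R$ never increases, and
$R(\bw^+)=0$ gives $F(\bw^+)\le F(\bw)+R(\bw)$.
\end{proof}

\section{Discussion of Limitations}

We simplify the proof of Theorem~\ref{thm:main} and leave the bound itself
unchanged. It compares the training loss of $\bw^+$ with that of $\bw$, and
says nothing about test loss or about how well $\bw$ was chosen. Like the
original proof, ours takes no advantage of the greedy choice of which
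coordinate to round next, so the bound can be loose on a particular dataset.

\end{document}
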